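# MINIMUM COST INTEGER SOLUTIONS IN TRANSITIVE FORK ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Karzanov introduced transitive fork environments as a common source of half-integrality for $b$-matchings and multiflows. We ask whether the same axioms make the *integer* problem tractable.

We first show that a polytope meeting the interior of a box satisfies the axioms there exactly when it is obtained by cutting disjoint corners off the box, using inequalities with coefficients $\pm1$. We then place such a polytope at each vertex of a graph. If the inequalities are listed and have integer right-hand sides, a minimum cost integer function on the edges can be found in polynomial time. In particular, the weighted edge constraint satisfaction problem is polynomial for Feder's co-independent relations, which need not be symmetric or even.

If the inequalities are only available from an oracle, exponentially many queries are needed. If the corners may overlap by one unit, the problem is NP-hard.

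## 1. Introduction

Graphs are finite, undirected and loopless, and may have parallel edges. For a graph $G=(VG,EG)$ we put $m:=|EG|$ and write $E_v$ for the set of edges at a vertex $v$. Given bounds $c',c'':EG\to\mathbb Z_+$, let $Q_v$ be the box $\{x\in\mathbb R^{E_v}: c'\le x\le c''\}$.

Let $P\subseteq Q_v$ be a polytope, and let $x\in P$ be interior to $Q_v$. A *signed edge* is a unit coordinate vector of $\mathbb R^{E_v}$ or its negative. A pair $(y,z)$ of signed edges is a *fork* at $x$ if $x+\varepsilon(y+z)\in P$ for small $\varepsilon>0$. This relation is symmetric. The other axioms of a *transitive fork environment* [GK] read as follows:

(1.1)

- (i) at least one of $(y,z)$ and $(y,-z)$ is a fork;
- (ii) if $(y,y')$ and $(-y',z)$ are forks, then so is $(y,z)$;
- (iii) if neither $(y,y')$ nor $(y',z)$ is a fork, then neither is $(y,z)$.

Goldberg and Karzanov derive from these axioms an augmenting path theory for half-integral functions. They apply it to fractional $b$-matchings and to the regular functions that encode multiflows. Their solutions may retain half-integral circuits, and they do not consider the integer optimum of a general environment. That is our subject. We begin by finding all polytopes to which the axioms apply.

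**Theorem 1.** *Let $c'<c''$ on $E_v$, and let a polytope $P\subseteq Q_v$ meet the interior of $Q_v$. Then (1.1) holds at all points of $P$ interior to $Q_v$ if and only if $P=\{x\in Q_v: s_1(x),\dots,s_k(x)\ge0\}$, where*

(1.2)

- (i) $s_j(x)=\beta_j-\alpha_jx$ *with* $\alpha_j\in\{-1,1\}^{E_v}$;
- (ii) $s_i(x)+s_j(x)\ge0$ *for all $i\ne j$ and all $x\in Q_v$.*

We call the functions $s_j$ *slacks*. Each cuts a corner off the box, and (ii) keeps the corners disjoint. The split matroids of [JS] arise in a similar way from the hypersimplex.

A *fork system* consists of $G,c',c''$ and, at each vertex, a list of slacks satisfying (1.2) with integers $\beta_j$. A list may be empty, as at a terminal in [GK]. Some vertices may be declared *Eulerian*. Such a vertex has a prescribed parity $p_v$, and all its $\beta_j$ must have that parity. The problem is:

(1.3) *given a fork system and costs $a:EG\to\mathbb Z$, minimize $ah$ over the integer functions $h$ with $c'\le h\le c''$ that make all slacks nonnegative and satisfy $h(E_v)\equiv p_v \pmod 2$ at the Eulerian vertices.*

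Our main result is the following.

**Theorem 2.** *If the slacks are listed and all numbers are given in binary, then (1.3) can be solved, or shown infeasible, in deterministic polynomial time.*

Degree bounds give fork systems. So do the regular functions of [GK]. Their slacks are $h(E_v-A)-h(A)$ for pairwise disjoint sets $A\subseteq E_v$, and two of these add up to $2h(E_v-A-A')\ge0$. For a third example take $c'=0$ and $c''=1$. The slack $\|x-w\|_1-1$ excludes the single $0/1$ vector $w$, and (1.2)(ii) says that no two excluded vectors are neighbours.

**Corollary.** *Suppose that each vertex $v$ has a list of forbidden subsets of $E_v$, no two of which differ in exactly one edge. A minimum cost set $X\subseteq EG$ with no $X\cap E_v$ forbidden can be found in polynomial time, if one exists.*

Neither the disjointness nor the explicit lists can be given up.

**Theorem 3.** *Let $c'=0$ and $c''=1$.*

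*(i) If (1.2)(ii) is weakened to $s_i+s_j\ge-1$, then feasibility of (1.3) is NP-hard.*

*(ii) Suppose that the list at one vertex is accessible only through an oracle which, given a point $x$ of the box, returns all slacks with $s_j(x)\le0$. For even $m$, a deterministic feasibility test needs at least $2^{m/2-1}$ queries in the worst case.*

Two lines of earlier work are close to Theorem 2. The first concerns *general factors*, where each vertex restricts only its degree, to a set with gaps of length at most one. Cornuéjols [Co] solved the feasibility problem. The weighted problem is treated by Dudycz and Paluch [DP], Kobayashi [Ko], and Shao and Živný [SZ], and a strongly polynomial algorithm is given in [SP]. For $0/1$ edges our algorithm also accepts such vertices, together with listed ones (Remark 5.4).

The second line lets a vertex distinguish its edges. The relations in the Corollary are the *co-independent* relations of Feder [Fe], who solved their feasibility problem. Kazda, Kolmogorov and Rolínek [KKR] extended this to even delta-matroids and to delta-matroids that can be covered by even ones. Their algorithm has no costs, and it takes the list of all allowed vectors as input. Costs can be handled when the relations have linear representations [IK, KW]. We know of no earlier polynomial algorithm for the Corollary, even for bounded degrees.

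Theorem 2 concerns a fixed system of local constraints. It does not include Karzanov's theorem on minimum cost edge-disjoint $T$-paths [Ka], where the environment varies with the dual solution. The degree of our polynomial is large, and we have not tried to reduce it.

Section 2 proves Theorem 1 and collects facts about $0/1$ constraints. Section 3 contains two lemmas on adjacent solutions, which are the core of the argument. Section 4 solves Eulerian systems with forks and weighted matching. Section 5 solves all $0/1$ systems. There we borrow from [KKR] the idea of enlarging each relation to an even one. With costs, the added vectors create false improvements, and the work lies in removing them without losing the optimum. Section 6 handles arbitrary bounds, and Section 7 proves Theorem 3.

For $0/1$ vectors, $x\triangle y$ is the set of coordinates in which they differ, and $x\triangle X$ is $x$ with the coordinates in $X$ flipped. A slack at $v$ is evaluated on a function on $EG$ by restricting the function to $E_v$.

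## 2. Forks and corners

*Proof of Theorem 1.* Write $Q:=Q_v$, and let $Q^\circ$ be its interior.

Assume (1.2), and let $x\in P\cap Q^\circ$. If $s_i(x)=s_j(x)=0$ with $i\ne j$, then $s_i+s_j$ has an interior minimum, so $\alpha_i=-\alpha_j$. For each slack vanishing at $x$, let $C_j$ be the set of signed edges $y$ with $\alpha_jy=1$. These sets are disjoint, and each contains exactly one of $y,-y$ for every $y$. A pair fails to be a fork exactly when it lies in one $C_j$. All three axioms follow.

Conversely, assume (1.1). Describe $P$ within $Q$ by affine inequalities $s_j=\beta_j-\alpha_jx\ge0$, none of which can be omitted. For each $i$, some point of $Q$ violates only the $i$th inequality. Join it to a point of $P\cap Q^\circ$. This segment shows that

- $F_i:=\{x\in Q^\circ:s_i(x)=0\}$ meets $P$;
- $N_i:=\{x\in Q^\circ:s_i(x)<0\}$ contains a point satisfying all the other inequalities.

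At a point of $F_i\cap P$, axiom (i) gives $|\alpha_i(e)|\le|\alpha_i(e')|$ for all $e,e'$. After scaling we have (1.2)(i).

Next, $F_i\subseteq P$. Otherwise a segment in $F_i$ leaves $P$ at a point where some $s_j$ with $\alpha_j\ne\pm\alpha_i$ vanishes. Choose signed edges $y,z$ with $\alpha_iy=\alpha_jy=1$ and $\alpha_iz=-\alpha_jz$. Neither $(y,z)$ nor $(y,-z)$ is a fork at that point, a contradiction.

Hence, for $j\ne i$, the convex set $N_i$ misses $F_j$, and so $s_j>0$ on $N_i$. By continuity, $s_i(x)\le0$ implies $s_j(x)\ge0$ throughout $Q$. Let $w_i,w_j$ be the vertices of $Q$ minimizing $s_i,s_j$. The sum $s_i+s_j$ takes its minimum over $Q$ on the whole segment $[w_i,w_j]$. Since $s_i(w_i)<0\le s_i(w_j)$, this segment has a point with $s_i=0$, and there $s_j\ge0$. This proves (1.2)(ii). •

From now until the end of Section 5, all variables take the values 0 and 1. A *constraint* is the list of slacks at a vertex, together with its parity if the vertex is Eulerian. Its *relation* is the set of $0/1$ vectors satisfying it. At an Eulerian vertex, the slacks are even exactly on the vectors of the prescribed parity.

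A coordinate is *inward* for $s_j$ at $x$ if flipping it lowers $s_j$ by one. Otherwise flipping it raises $s_j$ by one, and it is *outward*. Let $w_j$ be the $0/1$ vector minimizing $s_j$. From (1.2) we get:

(2.1) if $s_j(x)\le0$, then all other slacks are nonnegative at $x$; if $s_j(x)=0$, then $x$ satisfies the constraint;

(2.2) if two slacks vanish at $x$, then no coordinate is inward for both;

(2.3) $s_i(x)+s_j(x)=\min(s_i+s_j)+2\,|\{e:w_i(e)=w_j(e)\ne x(e)\}|$.

Fixing a coordinate turns a constraint into a constraint, and preserves being Eulerian. We can *freeze* a vertex at a vector $x^0$ by giving it the Eulerian constraint with the single slack $-|x\triangle x^0|$.

It is easy to find a vector in a relation. Start with any vector, of the prescribed parity if there is one. If a slack is negative, flip outward coordinates until it vanishes. If this is impossible, the relation is empty.

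A set $J$ of $0/1$ vectors is a *delta-matroid* if, for $x,y\in J$ and $e\in x\triangle y$, there is $e'\in x\triangle y$ with $x\triangle\{e,e'\}\in J$. The choice $e'=e$ is allowed.

Let $R$ be a set of slacks at a non-Eulerian vertex. To *mark* the vertex by $R$ is to give it a new variable $\mu$ and to replace $s\ge0$ by $s\ge-\mu$ for each $s\in R$.

**Statement 2.1.** *The relation of a constraint, marked or not, is a delta-matroid.*

*Proof.* Take $x,y,e$ as in the definition, and suppose that $x\triangle\{e\}\notin J$.

If $e=\mu$, then $\mu$ is 1 in $x$ and 0 in $y$, and some slack has $s(x)=-1<s(y)$. Some $e'\in x\triangle y$ is outward for $s$. It works by (2.1).

Now let $e\ne\mu$, and suppose that flipping $e$ takes a slack $s$ below its bound. Then $s(x)$ equals this bound, which is 0 or $-1$. An outward $e'\in x\triangle y$ restores the value of $s$, and works by (2.1). If there is none, then $s(y)<s(x)$. So the bound is 0 for $x$ and $-1$ for $y$, and $y=x\triangle\{e,\mu\}$.

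In the remaining case the vertex is Eulerian, and $x\triangle\{e\}$ violates only the parity. All its slacks are odd, hence positive. Any $e'\ne e$ in $x\triangle y$ works. •

## 3. Adjacent solutions and critical vertices

We now allow a vertex to carry *loose ends*. These are variables of zero cost that belong to no other vertex. A mark is an example. In this section each vertex may have an arbitrary delta-matroid on its edges and loose ends.

A *solution* is a $0/1$ vector allowed at every vertex. Two solutions are *adjacent* if they span an edge of the convex hull of all solutions. A vertex is *odd* for $x,y$ if an odd number of its variables lie in $x\triangle y$. Put

$$\kappa(x,y):=(\text{number of loose ends in }x\triangle y)+(\text{number of odd vertices}).$$

This is the Hamming distance between linear images of $x$ and $y$ modulo 2, so it satisfies the triangle inequality.

For degree constraints, it is known that a non-optimal factor can be improved while changing the parity of at most two vertices [DP, Ko, SZ]. We need the following form of this fact, valid for all delta-matroids.

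**Lemma 3.1.** *If solutions $x,y$ are adjacent, then $\kappa(x,y)\le2$.*

*Proof.* Take an affine function $f$ that vanishes at $x,y$ and is positive at all other solutions. We use induction on the number of edges.

Suppose there are no edges. The solutions then form a product of delta-matroids, so $x,y$ differ at one vertex only. It suffices to show that $|x\triangle y|\le2$. Choose $e\in x\triangle y$ whose coefficient in $f$ is largest in absolute value. After exchanging $x,y$ if necessary, flipping $e$ in $x$ does not increase $f$. The exchange axiom gives a solution $x\triangle\{e,e'\}$ with $f\le0$, and this must be $y$.

Otherwise, cut an edge into two loose ends $q,q'$. Let $\kappa'$ be the distance in the new system, and extend $f$ by reading the edge as $q$. The *level* of a new solution is $q+q'$. The old solutions are those of levels 0 and 2.

If $x,y$ have the same level, they lie in a common face of the two polytopes, and induction applies. So let $x$ have level 0 and $y$ level 2. Then $\kappa'(x,y)=\kappa(x,y)+2$. If $f$ is positive on level 1, then $x,y$ remain adjacent, and again induction applies.

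In the remaining case let $z$ minimize $f$ on level 1, so that $f(z)\le0$. The function $f-f(z)(q+q')$ is nonnegative on all new solutions. The face on which it vanishes contains $z$, and its only vertex of level 0 is $x$. Since $z$ does not minimize the level on this face, it has a neighbour of smaller level there. Hence $z$ is adjacent to $x$. Symmetrically, $z$ is adjacent to $y$. By induction and the triangle inequality, $\kappa'(x,y)\le4$. •

Costs are *separating* if distinct edge sets have distinct costs. For the rest of this section assume that they are, and that the system has exactly one loose end $\tau$. Let $g$ and $t$ be the cheapest solutions with $\tau=0$ and $\tau=1$, both assumed to exist. Adding a suitable multiple of $\tau$ to the cost makes them the only minimizers. Thus

(3.1) $g$ and $t$ are adjacent.

**Definition 3.2.** Let $v$ have an unmarked non-Eulerian constraint and not carry $\tau$. We call $v$ *critical* if it has a slack $s$ with $s(g)=1$, and some vector with $\tau=0$ and $s=-1$ is cheaper than $g$ and is allowed at all other vertices.

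The next lemma says that the change from $g$ to $t$ may end at a critical vertex, but never passes through one.

**Lemma 3.3.** *If a critical vertex $v$ is not odd for $g,t$, then $t=g$ on $E_v$.*

*Proof.* A small perturbation of separating costs preserves the order of all edge sets. So we may assume that the edge costs are linearly independent over $\mathbb Q$. Write $A(x):=ax-ag$, and let $s$ be the slack from Definition 3.2. Both $s(g)$ and $s(t)$ are odd.

*Step 1.* Mark $v$ by $\{s\}$. Let $\ell$ and $t'$ be the cheapest solutions with $(\mu,\tau)=(1,0)$ and $(1,1)$. Those for $(0,0)$ and $(0,1)$ are $g$ and $t$. Since $v$ is critical, $A(\ell)<0$, and therefore $s(\ell)=-1$.

Suppose that $A(\ell)+A(t)<A(t')$. Subtracting a suitable affine function of $(\mu,\tau)$ from $A$ then leaves $\ell,t$ as the only minimizers, so they are adjacent. They differ in $\mu$, in $\tau$, and in an even number of edges at $v$. Since $\mu$ belongs to $v$, this vertex is odd. Hence $\kappa(\ell,t)\ge3$, contrary to Lemma 3.1.

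Thus $A(t')\le A(\ell)+A(t)<A(t)$, which forces $s(t')=-1$. If the first inequality were strict, then $g,t'$ would be adjacent with $\kappa(g,t')\ge3$, by the same argument. So it is an equality. Using linear independence, we obtain

$$A(t')=A(\ell)+A(t),\qquad t'-\ell=t-g\ \text{ on }EG. \tag{3.2}$$

*Step 2.* Delete $v$. Its edges become loose ends at their other endpoints, and we continue to count their costs in $A$. By Lemma 3.1, adjacent solutions of this system differ in at most two of the variables $E_v\cup\{\tau\}$. The graph of a polytope is connected, so:

(3.3) a face that has vertices with $s<0$ and with $s>0$, but none with $s=0$, has vertices with $s=-1$ and with $s=1$.

By (2.1), a solution with $s=0$ is a solution of the original system. It therefore has $A\ge0$ if $\tau=0$, and $A\ge A(t)$ if $\tau=1$. Also by (2.1), $\ell$ and $t'$ are the cheapest solutions with $s=-1$ for $\tau=0$ and $\tau=1$.

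Consider the lower convex hull of the points $(s(x),A(x))$ over the solutions with $\tau=0$. Its height at $s=0$ is at most $(A(\ell)+A(g))/2<0$. Let $\lambda$ be the slope of a supporting line there. For $i=0,1$, let $F_i$ be the face on which $A-\lambda s$ is minimum subject to $\tau=i$.

The face $F_0$ contains a point with $s=0$, but no such vertex. By (3.3), it has vertices with $s=-1$ and $s=1$. The former is $\ell$. Comparing $\ell$ with $g$ gives $A(\ell)+\lambda\le-\lambda$, so $A(\ell)+\lambda\le A(\ell)/2<0$. By (3.2),

$$A(t')-\lambda s(t')=A(t)+A(\ell)+\lambda<A(t).$$

Hence $F_1$ has no vertex with $s=0$ either.

Adding a multiple of $\tau$ to $A-\lambda s$ shows that $F_0\cup F_1$ spans a face. A vertex of $F_0$ does not maximize $\tau$ on this face, so it has a neighbour in $F_1$. The two differ in at most one edge of $E_v$. Thus $\ell$ has a neighbour in $F_1$ with $s<0$, and $F_1$ also has a vertex with $s>0$. By (3.3), $F_1$ has vertices with $s=-1$ and $s=1$. The former is $t'$.

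A rational direction in $F_1$ that preserves $s$ also preserves $A$, so it is zero by linear independence. Therefore $F_1$ is a segment, and the neighbour of $\ell$ is $t'$. Now $\ell,t'$ differ in at most one edge of $E_v$, and $s(\ell)=s(t')$. So they agree on $E_v$, and (3.2) completes the proof. •

## 4. Eulerian systems

Consider a $0/1$ fork system without loose ends in which all vertices are Eulerian. Let $g$ be a solution. For $X\subseteq EG$, let $\bar a(X)$ be the change in cost from $g$ to $g\triangle X$. This is an additive function of $X$.

We partition each $E_v$ into *classes*. For each slack vanishing at $g$, its inward edges form a class. These sets are disjoint by (2.2). Each remaining edge is a class by itself. Two edges from different classes form a *fork*. By repeatedly pairing edges from two largest classes, one sees that

(4.1) a subset of $E_v$ can be split into forks if and only if its size is even and no class contains more than half of it.

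Call $X$ *balanced* if every $X\cap E_v$ can be split into forks. Such splittings arrange $X$ into closed trails, each passing through a vertex along a fork. A trail of this kind is *simple* if at every vertex one of the following holds:

- it passes at most once;
- it passes exactly twice, and for some slack vanishing at $g$, each pass has one inward and one outward edge.

These trails are modelled on the augmenting paths of [GK, Statements 3.2 and 4.2].

**Statement 4.1.** *(i) If $t$ is a solution, then $g\triangle t$ is balanced.*

*(ii) If $X$ is a simple trail, then $g\triangle X$ is a solution.*

*(iii) Given a balanced $X$ with $\bar a(X)<0$, one can find in polynomial time a simple trail $Y$ with $\bar a(Y)\le\bar a(X)/m$.*

*Proof.* (i) The set $(g\triangle t)\cap E_v$ has even size. If $s(g)=0$, then $s(t)\ge0$ says that at most half of its edges are inward. Apply (4.1).

(ii) Parities are preserved. A single pass does not lower a vanishing slack, and all other slacks are at least 2. With two passes some slack stays zero, and (2.1) applies.

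(iii) Unless $X$ is a simple trail, we replace it by a smaller nonempty balanced set whose mean cost per edge is no larger. This is immediate if $X$ consists of several trails. So let it be one trail.

Suppose that it passes a vertex $v$ at least three times. Cut it at three of these passes into segments $S_1,S_2,S_3$. No class contains more than three of their six end edges. A union of segments is balanced whenever its end edges satisfy (4.1).

If this holds for all three unions of two segments, take the one of least mean cost; together they cover $X$ twice. Otherwise some class contains, say, both ends of $S_1$, one end of $S_2$, and no end of $S_3$. Then $S_2$ and $S_1\cup S_3$ are balanced, and we take the one of smaller mean cost.

Suppose that the trail passes $v$ exactly twice. Cut it there into two segments. If the ends of each segment form a fork, take the segment of smaller mean cost. Otherwise both ends of one segment are inward for a vanishing slack. The other two edges are then outward, so the condition for a simple trail holds at $v$. •

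**Statement 4.2.** *Problem (1.3) is polynomial for $0/1$ systems with all vertices Eulerian.*

*Proof.* First suppose that a solution $g$ is given. Form a graph with a node for each end of each edge. Join the two ends of $e$ at cost $-\bar a(\{e\})$. Join two ends at the same vertex at cost 0 if they form a fork.

In a perfect matching of this graph, the edges whose ends are not matched to each other form a balanced set $X$. Every balanced set arises in this way, and the matching costs $\bar a(X)-\bar a(EG)$. A minimum cost perfect matching can be found in polynomial time [Ed], so we can find a cheapest balanced set.

By Statement 4.1, this either proves $g$ optimal or gives a simple trail that closes at least a fraction $1/m$ of the gap to the optimum. The costs are integers, so polynomially many repetitions suffice.

To obtain a starting solution, choose a vector in the relation of each vertex. Subdivide every edge by an Eulerian vertex of even parity with no slacks, leaving the cost on one half. Join all subdivision vertices to one more Eulerian vertex with no slacks, by edges of cost $M>\sum_e|a(e)|$.

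Set a new edge to 1 exactly when the two chosen vectors disagree on the corresponding old edge. Give the last vertex the resulting parity, which is that of $\sum_vp_v$. This is a solution. If the original system is feasible, that parity is even and the new optimum uses no edge of cost $M$. •

**Statement 4.3.** *Problem (1.3) is polynomial for $0/1$ systems with separating costs and exactly one non-Eulerian vertex $u$.*

*Proof.* Since $\sum_vh(E_v)$ is even, all solutions have the same known parity $p$ at $u$. For each slack $s_j$ at $u$, let $\tilde s_j$ be whichever of $s_j,s_j-1$ is even on vectors of parity $p$. On those vectors, $s_j\ge0$ is equivalent to $\tilde s_j\ge0$. The sums $\tilde s_i+\tilde s_j$, $i\ne j$, are even and at least $-2$.

Let $t$ be the optimal solution, and put $N:=\{j:\tilde s_j(t)\le2\}$.

*Case 1: $|N|\ge3$.* Choose three indices in $N$. For any two of them, $s_i(t)+s_j(t)\le6$. By (2.3), at most three edges have $w_i(e)=w_j(e)\ne t(e)$. So $t$ differs on $E_u$ from the coordinatewise majority of the three vectors $w_j$ in at most nine edges. Freezing $u$ at the right one of these vectors gives an Eulerian system with optimum $t$.

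*Case 2: $|N|\le2$.* Make $u$ Eulerian, with parity $p$ and slacks $\tilde s_j$, $j\in N$. Condition (1.2)(ii) can fail only if $N=\{i,j\}$ and $\min(\tilde s_i+\tilde s_j)=-2$. In that event (2.3) gives an edge with $w_i(e)=w_j(e)\ne t(e)$. Fixing this edge at $t(e)$ restores the condition.

We obtain an Eulerian system with solution $t$. If $t$ were not optimal in it, Statement 4.1 would give a cheaper solution differing from $t$ in at most four edges at $u$. That solution would satisfy the omitted inequalities too, since they have $\tilde s_j(t)\ge4$. This contradicts the choice of $t$.

If $u$ has $k$ slacks, the two cases describe $O((k+1)^3m^9)$ Eulerian systems. Solve them all, and return the cheapest result that satisfies the original constraints. •

## 5. Algorithm for 0/1 systems

As in the scaling algorithms of [GK] and the recursion of [SZ], we maintain an optimum under small changes of the data. The basic step is:

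(5.1) *a $0/1$ fork system has separating costs and one loose end $\tau$, at an Eulerian vertex, and it has solutions for both values of $\tau$; given the cheapest solution $g$ with $\tau=0$, find the cheapest solution $t$ with $\tau=1$.*

The roles of 0 and 1 may be exchanged. We call the constraints and solutions of this system *true*.

For a non-Eulerian vertex $v$, let $R_v$ be the set of its slacks that are odd at $g$. The *cover* of $v$ is the Eulerian constraint that prescribes the parity of $g(E_v)$ and replaces each $s\in R_v$ by $s+1$. It allows every truly allowed vector of that parity. Any other vector that it allows has $s=-1$ for some $s\in R_v$.

For a set $W$ of non-Eulerian vertices, define the Eulerian system $\mathcal K(W)$ as follows. Freeze the vertices of $W$ at $g$, and give each other non-Eulerian vertex its cover.

**Statement 5.1.** *In polynomial time one can find a set $W$ of critical vertices such that $g$ is optimal in $\mathcal K(W)$ for $\tau=0$.*

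*Proof.* Start with $W=\emptyset$. If $g$ is not optimal, Section 4 gives a simple trail $X$ of negative cost in $\mathcal K(W)$. Then $g\triangle X$ violates the true constraint at some vertex outside $W$. Call such vertices *bad*.

The modified slacks are at least 2 at $g$. So a slack of a cover that vanishes at $g$ is a true slack. By (2.1), at a vertex passed twice, either pass alone and both together are truly allowed. Hence a bad vertex is passed once, and both its edges are inward for a slack $s$ with $s(g)=1$. Flipping just one of them gives $s=0$, which is truly allowed.

If there were two or more bad vertices, cut $X$ at all of them. Each piece $Y$ would join two different bad vertices, and $g\triangle Y$ would be a true solution. One piece has negative cost, contrary to the optimality of $g$.

So there is exactly one bad vertex, and $g\triangle X$ shows that it is critical. Add it to $W$ and repeat. •

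Fix this $W$. We shall use the following observation about a vertex $v$ marked by $R_v$. In comparisons, $g$ has all marks equal to 0.

(5.2) If a solution $z$ violates the true constraint at $v$, then it satisfies the cover of $v$, and $v$ and its mark contribute 2 to $\kappa(g,z)$.

Indeed, the mark is 1, and $s(z)=-1$ for some $s\in R_v$. Since $s(g)$ is also odd, $z$ and $g$ differ in an even number of edges at $v$. The mark makes $v$ odd.

**Statement 5.2.** *Marking one non-Eulerian vertex $v\notin W$ by $R_v$ in the true system creates no solution with $\tau=0$ that is cheaper than $g$.*

*Proof.* Fix $\tau=0$, so that the mark $\mu$ is the only loose end. Let $z$ be the cheapest solution with $\mu=1$, and suppose that $az<ag$. Then $z$ violates the true constraint at $v$.

Apply Section 3 with $\mu$ in place of $\tau$. By (3.1), Lemma 3.1 and (5.2), no vertex other than $v$ is odd for $g,z$. So $z$ satisfies all covers. The vertices of $W$ are still critical, since the solutions with $\mu=0$ and their witnesses are unchanged. By Lemma 3.3, $z$ agrees with $g$ at these vertices. Thus $z$ is a solution of $\mathcal K(W)$, contrary to Statement 5.1. •

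For a non-Eulerian vertex $u$, possibly in $W$, obtain $\mathcal K(W,u)$ from $\mathcal K(W)$ by restoring the true constraint at $u$ and fixing $\tau=1$.

**Statement 5.3.** *For some non-Eulerian $u$, the optimal solution of $\mathcal K(W,u)$ is $t$.*

*Proof.* The solutions $g,t$ differ in exactly one loose end, so the number of odd vertices is odd. By (3.1) and Lemma 3.1 there is exactly one. Call it $u$; it is non-Eulerian. At every other non-Eulerian vertex, $t$ satisfies the cover. At the vertices of $W-\{u\}$ it agrees with $g$, by Lemma 3.3. So $t$ is a solution of $\mathcal K(W,u)$.

Let $z$ be any solution of $\mathcal K(W,u)$. In the true system, with $\tau$ free, freeze $W-\{u\}$ at $g$ and mark every non-Eulerian $v\notin W\cup\{u\}$ by $R_v$. Then $g$ with all marks 0 and $z$ with all marks 1 are solutions. A polytope lies in the cone spanned by its edges at any vertex. Hence

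$$z-g=\sum_i\lambda_i(y_i-g),\qquad\lambda_i\ge0,$$

where the $y_i$ are adjacent to $g$.

Suppose that $y_i$ violates a true constraint. By (5.2) and Lemma 3.1, it violates only one, and it has $\tau=0$. Statement 5.2 gives $ay_i\ge ag$.

Every other $y_i$ is a true solution. So $ay_i\ge ag$ if it has $\tau=0$, and $ay_i\ge at$ if it has $\tau=1$. The coefficients of the $y_i$ with $\tau=1$ add up to 1. Therefore $az\ge at$. The costs are separating, so $t$ is the unique optimum. •

This solves (5.1) in polynomial time. Find $W$, solve each $\mathcal K(W,u)$ by Statement 4.3, and return the cheapest result that is a true solution.

*Proof of Theorem 2 for $0/1$ systems.* Choose a vector $x_v$ in the relation of each vertex. If some relation is empty, the system is infeasible.

Replace each edge $e=uv$ by a path $u,u_e,v_e,v$. The two new vertices are Eulerian, with even parity and no slacks. The middle edge costs $a(e)$, and the other two cost 0. Attach to each of $u_e,v_e$ an unconstrained leaf by an edge of cost $M>\sum_e|a(e)|$. If the original system is feasible, an optimum of the new one uses no leaf edge and gives an original optimum.

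If there are now $m'$ edges, multiply all costs by $2^{m'}$ and add $2^{i-1}$ to the cost of the $i$th edge. This makes the costs separating and preserves all strict comparisons.

Cut every middle edge into two loose ends, and fix them at $x_u(e)$ and $x_v(e)$. The vectors $x_v$ give the only solution that uses no leaf edge, so this solution is optimal. Because of the leaf edges, the system stays feasible however the loose ends are fixed or rejoined.

Now restore the middle edges one at a time. By changing one end at a time, at most two applications of (5.1) give the optimum with both ends 0 and the optimum with both ends 1. Add the cost of the edge to the latter, and keep the cheaper one. After all middle edges are restored, we have an optimal solution. •

**Remark 5.4.** A $0/1$ system may also contain vertices that require $x(E_v)\in B$, where consecutive members of $B\subseteq\{0,\dots,|E_v|\}$ differ by at most 2. Such a vertex has the slacks $x(E_v)-\min B$ and $\max B-x(E_v)$, and a slack $|x\triangle w|-1$ for each $w$ whose degree lies in a gap of $B$. These satisfy (1.2), so the proofs apply.

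The exponentially long list need not be written down. In a cover, the slacks of the last kind exclude nothing and can be omitted. Membership is tested directly. In place of Statement 4.3, try the Eulerian constraint $x(E_u)=b$ for each $b\in B$.

## 6. Arbitrary bounds

We reduce the general case to the $0/1$ case by a proximity bound in the spirit of [CGST]. Their bound depends on subdeterminants, which can be exponential here, so we argue with forks instead. The *relaxation* of (1.3) drops integrality and the parities.

**Statement 6.1.** *Let $h$ be optimal for the relaxation. If (1.3) is feasible, it has an optimal solution $t$ with $\|t-h\|_\infty\le8m^2$.*

*Proof.* Choose an optimal $t$ minimizing $\|t-h\|_1$. Put $z:=|h-t|$ and $K:=2m$. An edge is *long* if $z(e)\ge K$. Let $L_v$ be the set of long edges at $v$. For a slack $s_j$ at $v$, split $L_v$ into $D_j$ and $U_j$, according to whether moving the edge from $t$ towards $h$ lowers or raises $s_j$.

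The *gates* at $v$ are of two kinds: the sets $D_j$ with $s_j(t)<K$, and the sets $U_j$ with $s_j(h)=0$. Gates of the first kind are disjoint, since moving a common edge by $K$ from $t$ would contradict (1.2)(ii). Gates of the second kind are disjoint, since moving a common edge from $h$ towards $t$ would do the same.

The difference $s_j(h)-s_j(t)$ is within $K|E_v|$ of $z(U_j)-z(D_j)$. It exceeds $-K$ for a gate of the first kind, and is at most 0 for one of the second kind. So every gate $C$ satisfies

$$2z(C)\le z(L_v)+2K|E_v|. \tag{6.1}$$

Two edges of $L_v$, possibly equal, are *compatible* if no gate contains both. We note that

(6.2) a nonempty subset of $L_v$ with no compatible pair lies in one gate.

Indeed, suppose it lies in no gate of the first kind. Then some of its members $e,e'$, possibly equal, share no such gate. They therefore share a gate $C$ of the second kind. A member outside $C$ would share a gate of the first kind with both $e$ and $e'$, which is impossible.

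Form a digraph whose nodes are the two orientations of each long edge. Draw an arc from an edge entering $v$ to an edge leaving $v$ whenever they are compatible at $v$.

*This digraph is acyclic.* Otherwise a simple directed cycle uses each edge $d(e)\le2$ times. At every vertex, $d(L_v)$ is even and each gate carries at most half of it.

Move $t$ by $d$ towards $h$. Slacks below $K$ do not decrease, and the others decrease by at most $K$. So we get an integer solution closer to $h$. Moving $h$ by $\varepsilon d$ towards $t$ lowers no vanishing slack, and is feasible for small $\varepsilon>0$. Since $h$ is optimal, the first move does not raise the cost. This contradicts the choice of $t$.

Fix a long edge $e_0$. By acyclicity, it has an orientation $r$ from which the opposite orientation is not reachable. Let $S$ be the set of nodes reachable from $r$, including $r$. Reversing all orientations and all arcs preserves the digraph. Hence $S$ contains no edge in both orientations, for otherwise $r$ would reach its opposite.

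Let $I_v$ be the set of edges of $S$ entering $v$, and let $O_v$ be the set of edges of $S-\{r\}$ leaving $v$. The set $I_v$ has no compatible pair, since such a pair would put both orientations of an edge in $S$. Every edge compatible with a member of $I_v$ lies in $O_v$, because no arc from $S$ enters $r$.

Suppose that $I_v\ne\emptyset$. By (6.2), it lies in one or two gates. Call them $C,C'$, with $C'=C$ if there is only one. If $e\in L_v-O_v$, then $I_v\cup\{e\}$ has no compatible pair, so $e\in C\cup C'$ by (6.2). Averaging (6.1) for $C$ and $C'$ gives

$$z(I_v)\le z(C\cap C')\le z(L_v-(C\cup C'))+2K|E_v|\le z(O_v)+2K|E_v|.$$

The resulting bound on $z(I_v)$ also holds when $I_v=\emptyset$. Summing over all vertices yields $z(S)\le z(S)-z(e_0)+4Km$. Hence $z(e_0)\le8m^2$. •

*Proof of Theorem 2.* The relaxation is an explicit linear program, and can be solved in polynomial time. If it is infeasible, so is (1.3). Otherwise restrict each edge to the integers within its bounds and within $8m^2$ of $h(e)$. By Statement 6.1, this preserves the optimal value.

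Write each edge variable as its new lower bound plus a sum of at most $16m^2$ parallel $0/1$ edges, each of cost $a(e)$. The substitution preserves (1.2), and it shifts the numbers $\beta_j$ and $p_v$ at a vertex by equal amounts modulo 2. We obtain a $0/1$ fork system of polynomial size, which Section 5 solves. •

## 7. Overlapping corners and oracles

*Proof of Theorem 3.* (i) For any distinct $0/1$ vectors $w,w'$, the slacks $\|x-w\|_1-1$ and $\|x-w'\|_1-1$ add up to at least $-1$. So the weakened condition allows any relation on at most three edges.

Take the incidence graph of a family of triples in which each element occurs at most three times. Allow degrees 0 and 3 at the triples, and degree 1 at the elements. The solutions are the exact covers. Deciding whether one exists is NP-complete [GJ, problem SP2].

(ii) We adapt the hidden-solution argument for matroid parity [JK, Lo]. Let $m=2d$. Join a vertex $u$ by two parallel edges to each of $d$ Eulerian vertices with even parity and no slacks. The $2^d$ vectors $w$ that are constant on each pair are the only candidate solutions. Give $u$ the slack $\|x-w\|_1-1$ for every such $w$. Their mutual distances are at least 2, so this is a fork system, and it is infeasible.

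If a query returns the slacks of $w$ and $w'$, then $\|w-w'\|_1\le2$. Thus $w,w'$ are neighbours in a $d$-dimensional cube. The cube has no triangle, so a query returns at most two slacks. After fewer than $2^{d-1}$ queries, some slack has never been returned. Deleting it changes no answer and makes the system feasible. •
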